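# Computing and Learning Near-Optimal Real-Time Schedules in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared resource must be divided among tasks in prescribed proportions, although jobs cannot be preempted and their durations are random. Polynomially many observations are known to suffice for learning in this setting, but the known methods for turning a model into a near-optimal schedule take exponential time. We give a polynomial-time approximation scheme. For every fixed $\varepsilon>0$, its expected cumulative deviation from the target shares is at most $1+\varepsilon$ times that of the best adaptive policy, plus a term that does not grow with time. Each decision takes time polynomial in the number of tasks, the worst-case execution time and the reciprocal of the smallest share. The duration distributions may have any shape. A learner that does not know them, and never explores, attains the same ratio after polynomial time. We also show that exact optimization is strongly NP-hard.

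## 1 Introduction

A robot's arm or camera is often shared by several tasks, each of which is promised a fraction of its time. A physical action cannot usefully be interrupted, and its duration is known only when it ends. Every schedule therefore drifts away from the promised shares, and the scheduler must keep this drift small.

Glaubius et al. (2008, 2009) modeled this problem as a Markov decision process (MDP). Glaubius, Tidwell, Gill and Smart (2010a) then proved that polynomially many observations determine a near-optimal policy. Their experiments suggested that deliberate exploration is unnecessary. Their guarantee is statistical, however: the estimated MDP must still be solved, and its finite approximations grow exponentially with the number of tasks. This leaves open whether near-optimal schedules for many tasks can be found efficiently, even from a known model.

We show that they can. We give a polynomial-time approximation scheme against the optimal adaptive policy (Theorem 1), and use it to build an efficient learner that takes no exploratory actions (Theorem 2). Unless P = NP, the optimal cost cannot be approximated in time that is also polynomial in $1/\varepsilon$ (Theorem 3).

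Three features make the problem difficult. Tasks run on widely different time scales. One rare long job displaces every other task. Nearly deterministic tasks retain their phases for a very long time, so no mixing assumption is available. We handle these by arranging the tasks in a hierarchy of logarithmic depth, each level of which is a decision problem with a constant number of steps and actions.

Our results concern deviation integrated over real time, rather than the cost per decision epoch discounted by Glaubius et al. They are complexity results: the exponent of the running time grows far too quickly in $1/\varepsilon$ for direct use.

## 2 Background

### 2.1 System Model

We use the task model of Glaubius et al. (2010a). There are $n\ge2$ tasks with rational shares $u_i>0$ summing to one. Each task always has a job ready. All durations are independent, and those of task $i$ are distributed as $D_i\in\{1,\dots,W\}$. Whenever the resource becomes free, a policy selects a task, whose next job runs to completion. Policies may be randomized and may use the entire history.

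Let $x_i(t)$ be the service that task $i$ has received by time $t$. Its *lag* is $z_i(t)=x_i(t)-u_it$. The instantaneous and cumulative costs are

$$C(t)=\sum_i|z_i(t)|,\qquad J_T=\mathbf E\int_0^TC(t)\,dt. \tag{1}$$

Let $J_T^*$ be the least value of $J_T$ over all policies. We measure instances by $N=\max\{W,\max_i1/u_i\}\ge n$. Arithmetic operations and draws from a known distribution take unit time.

The notation $O(\cdot)$ hides absolute constants. We write $O^*(1)$ for any quantity of magnitude at most $c(\varepsilon)N^{c_0}$, where $c_0$ is absolute. Such terms are bounded independently of $T$.

### 2.2 Virtual Time Formulation

The *position* of task $i$ is $y_i=x_i/u_i$. A job of duration $D$ advances the position by its *length* $V=D/u_i\le N^2$. Its *tag* is the position at which it begins. With $\|y\|=\sum_iu_i|y_i|$ and $\tau(y)=\sum_iu_iy_i$, we have $\tau(y(t))=t$ and $C(t)=\|y(t)-t\mathbf 1\|$.

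Tags depend on the durations but not on the policy. Let $\lceil s\rceil_i$ be the least tag of task $i$ that is at least $s$. Define

$$r_i=\mathbf ED_i^2/\mathbf ED_i,\qquad p_i=r_i/u_i=\mathbf EV_i^2/\mathbf EV_i.$$

Let $B$ be the power of two with $\sum_ir_i\le B<2\sum_ir_i$.

If task $i$ starts at or below $s$, the inequality of Lorden (1970) gives

$$\mathbf E[\lceil s\rceil_i-s]\le p_i. \tag{2}$$

By Wald's identity, the jobs of task $i$ with tags in a fixed interval of length $\ell$ therefore satisfy

$$\mathbf E[\text{number of jobs}]\le\frac{\ell+p_i}{\mathbf EV_i},\qquad \mathbf E\sum V^2\le(\ell+p_i)p_i. \tag{3}$$

We allow two generalizations, which affect only the $O^*(1)$ terms. First, the initial positions may be arbitrary in $[0,N^2]$. The clock and the cost then start at $\tau(y)$, and $y(t)$ is taken to be constant before that time. Second, a task's durations may be multiples of a known unit of size at least $1/2$, provided that lengths remain at most $N^2$.

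### 2.3 Related Work

The closest work is that of Glaubius et al. (2008, 2009, 2010a). Glaubius et al. (2010b) address the growth of the state space by searching a class of conic policies, without an approximation ratio. We know of no earlier approximation scheme for this model, even with general deterministic durations.

Virtual time is standard in proportional-share scheduling, where lags are bounded in terms of the largest job (Stoica et al., 1996). The chairman assignment problem yields similar worst-case bounds (Tijdeman, 1980; Liu and Reis, 2025). These bounds do not compare a schedule with the optimum for the given instance. For deterministic unit jobs, Kubiak and Sethi (1991) minimize total deviation exactly by solving an assignment problem over a full cycle.

Mean-field policies for restless bandits become optimal as the number of arms grows (Weber and Weiss, 1990; Narasimha and Gast, 2025). Those results do not cover instances in which a few tasks or rare jobs carry much of the cost. Fu et al. (2018) give an approximation scheme for stochastic dynamic programs with single-use actions and a monotone internal state of constant size.

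We borrow several ideas. The choice of scales uses shifting (Hochbaum and Maass, 1985; Arora, 1998). Our bundles resemble block-adaptive policies (Bhalgat et al., 2011; Fu et al., 2018), and our types are approximate bisimulation classes (Givan et al., 2003). The planner is a recursive form of sparse sampling (Kearns et al., 2002) with common random numbers.

## 3 Approximation and Learning Results

We first define a class of nested policies and a surrogate cost. We then show that this class contains a near-optimal policy and that we can optimize over it. Learning and hardness follow.

### 3.1 Nested Policies

Our first lemma allows us to charge the cost at time $t$ to any state that the schedule ever visits. Define

$$\Phi_t(y)=2\max\Big\{\sum_iu_i(y_i-t)^+,\ \sum_iu_i(t-y_i)^+\Big\}. \tag{4}$$

Write $[t,y_i]$ for the segment between $t$ and $y_i$, in either order.

**Lemma 1.** *(a) If a schedule visits $y$ at any time, then $C(t)\le\Phi_t(y)$, with equality for $y=y(t)$.*

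*(b) For all $y,y'$, we have $\Phi_t(y')\le\Phi_t(y)+2\sum_iu_i\,\mathrm{dist}(y_i',[t,y_i])$.*

*Proof.* Note that $\Phi_t(y)=\|y-t\mathbf 1\|+|\tau(y)-t|$. Positions never decrease, so $\|y-y(t)\|=|\tau(y)-t|$. The triangle inequality gives (a). For (b), moving a coordinate toward $t$ increases neither sum in (4), and both sums are 1-Lipschitz. □

**Lemma 2.** *For every $T$ there is a deterministic optimal policy $\pi$ with $|z_i(T)|\le N^2$ for all $i$. Under $\pi$, every 2-Lipschitz $f$ with $f(0)=0$ satisfies*

$$u_i\,\mathbf E\int_0^Tf(z_i)\,dt=\mathbf E\sum\int_0^Df(z+(1-u_i)w)\,dw+O^*(1). \tag{5}$$

*The sum is over jobs of task $i$ started before $T$, with duration $D$ and starting lag $z$. Their expected number is $u_iT/\mathbf ED_i+O^*(1)$. Moreover,*

$$J_T^*\ge\frac T4\sum_i(1-u_i)r_i-O^*(1). \tag{6}$$

*Proof.* Simulate an optimal policy up to time $T$. Run its jobs with tags below $T$, and draw private durations for its other jobs. Afterwards, always run a task of least position. This schedule visits $(\min\{y_i(t),\lceil T\rceil_i\})_i$ for every simulated time $t\le T$, so it is optimal by Lemma 1. Fix the best outcome of its private draws. Then $y_i(T)\le T+N^2$ for all $i$. Since the lags sum to zero, $|z_i(T)|\le N^2$.

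To obtain (5), multiply $\dot z_i=\mathbf I\{i\text{ is running}\}-u_i$ by $f(z_i)$ and integrate. The job count follows from Wald's identity. For (6), take $f=|\cdot|$ and use $\int_0^D|z+(1-u_i)w|\,dw\ge(1-u_i)D^2/4$. □

Fix a power of two $Q\ge8$, to be chosen as a function of $\varepsilon$.

**The cap.** For a number $M$, put $R=M^2Q^{5Q^2}$ and $M'=16QR^2$. Iterating $M\mapsto M'$ from $M=1$ produces disjoint ranges $(MB,M'B]$. Hence one of the first $Q$ values of $M$ satisfies

$$\sum_i\mathbf E[D_i^2;\ MB<D_i\le M'B]/\mathbf ED_i\le B/Q. \tag{7}$$

Fix this $M$, with its $R$ and $M'$. The *cap* is $A=16R^2B=M'B/Q$.

**Levels.** For $k\ge0$ let $\theta_k=M^2Q^{2+5j}BR^{k-1}$, where $0\le j<Q^2$ is an integer. Call task $i$ *borderline* if $p_i\in[\theta_k/Q^2,\theta_kQ^2]$ for some $k\ge1$. These bands are disjoint for distinct $(j,k)$. We can therefore fix $j$ so that the borderline tasks have $\sum r_i\le B/Q^2$.

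The *level* of task $i$ is the least $k\ge1$ with $p_i<\theta_k$. Let $U_k$ be the total share at level $k$, with $U_k=0$ for $k\le0$. Let $K$ be one more than the highest occupied level. Since $p_i\le BN$, we have $K\le3+\log_RN$. Also,

$$\theta_0\le\frac BQ,\qquad\theta_1\ge M^2Q^2B,\qquad\sum_kU_k\theta_k\le2RB,\qquad\sum_{k\ge2}U_k\theta_{k-1}\le\frac{2B}{Q^2}. \tag{8}$$

A *level-$k$ block* is an interval $[s,e)$ between consecutive multiples of $\theta_k$. For $k\ge1$ it consists of $R$ sub-blocks of level $k-1$.

**Chunks and types.** Put $\zeta=1/(QR^2)$, $L=R/\zeta^2$ and $\xi=\zeta/L^3$. For a level-$k$ task, let $n_i=\lceil\zeta\theta_k/\mathbf EV_i\rceil$. A *chunk* of task $i$ in a block $[s,e)$ consists of its next $n_i$ jobs, stopping as soon as its position is at least $e$. A chunk may be empty.

Consider a level-$k$ task at position $y\ge s$ that has taken $d\le L$ chunks in its level-$k$ block $[s,e)$. Its *type* is defined by backward induction on the *depth* $d$. It consists of:

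- the depth $d$;
- the *label* $\lfloor\min\{y-s,2L\theta_k\}/(\zeta\theta_k)\rfloor$;
- if $d<L$, the distribution of its type after one more chunk, with each entry rounded down to a multiple of $\xi/S_{d+1}$.

Here $S_{d+1}$ is the number of possible types of depth $d+1$. The total number $S$ of possible types is bounded in terms of $Q$ alone.

Put $\delta=(\xi/S)^2$. A level-$k$ task is *light* if $u_i\le\delta U_k$, and *heavy* otherwise.

**Execution.** A *nested policy* executes the level-$K$ blocks in order. Executing a level-0 block does nothing. Executing a level-$k$ block $[s,e)$, for $k\ge1$, consists of rounds $0,\dots,R$, with the sub-blocks executed in order between consecutive rounds. Each round has $H=\lceil3L/\delta\rceil$ slots. In each slot the policy takes one of the following actions.

1. Pass, which takes no time.
2. Run a chunk of one heavy task of level $k$ or $k-1$.
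3. Run a *bundle* of one type of depth less than $L$. To do so, collect light level-$k$ tasks of that type in index order, until their share reaches $\delta U_k$ or none remain. Then run a chunk of each.

The block ends with a *flush*, in which the level-$k$ tasks run in index order until they reach $e$. The action set $\mathcal A$ has at most $1+2/\delta+S$ elements.

Whatever actions are chosen, the block moves each task of level at most $k$ to $\max\{y_i,\lceil e\rceil_i\}$, and it moves no other task. In particular, all lags under a nested policy are $O^*(1)$ at all times.

For a level-1 block $b$, let $\Gamma_b$ be the set of states visited during its execution, including the initial state. The *surrogate cost* is

$$c_b=\int_b\min\Big\{A,\min_{y\in\Gamma_b}\Phi_t(y)\Big\}dt,\qquad\tilde J_T=\mathbf E\sum_{b\subseteq[0,T)}c_b. \tag{9}$$

### 3.2 Analytical Approximation Bound

The next three lemmas are proven in the appendix. In them, $T$ is a multiple of $\theta_K$, and $C^\pi$ is the cost under the policy of Lemma 2. We write $\mathcal E$ for any term of size $O((BT+J_T^*)/Q)+O^*(1)$.

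**Lemma 3.** *Some nested policy has $\tilde J_T\le\mathbf E\int_0^T\min\{A,C^\pi\}\,dt+\mathcal E$.*

**Lemma 4.** *Every nested policy has $\mathbf E\int_0^T(C-A)^+dt\le\mathbf E\int_0^T(C^\pi-A)^+dt+\mathcal E$.*

**Lemma 5.** *There is a nested policy, independent of $T$, that selects each job in time $N^{c(Q)}$ and whose surrogate cost exceeds that of any nested policy by at most $BT/Q$.*

**Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there is a randomized scheduler that, given the shares and duration distributions, selects each job in time $N^{c(\varepsilon)}$ and satisfies*

$$J_T\le(1+\varepsilon)J_T^*+O^*(1)\qquad\text{for all }T.$$

*Proof.* Use the policy of Lemma 5. Rounding $T$ down to a multiple of $\theta_K$ changes its cost by $O^*(1)$ and does not increase $J_T^*$. Write $C=\min\{A,C\}+(C-A)^+$. By Lemma 1, the first part contributes at most $\tilde J_T$. Lemmas 3–5 then give $J_T\le J_T^*+\mathcal E$.

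If every $u_i\le1-\varepsilon$, then (6) gives $BT\le8J_T^*/\varepsilon+O^*(1)$. Taking $Q$ to be a large multiple of $\varepsilon^{-2}$ proves the claim.

Otherwise, suppose that $\nu=1-u_1<\varepsilon$. Form a second instance with the same lengths and with shares $u_1'=1-\varepsilon$ and $u_i'=(\varepsilon/\nu)u_i$ for $i\ge2$. The preceding case applies to it. The two instances have the same policies and the same paths of positions, so we may run the scheduler of the second instance on the first.

Since $u_i'\le(\varepsilon/\nu)u_i$ for all $i$, Lemma 1 gives $C'(t)\le\Phi_t'(y(t))\le(\varepsilon/\nu)C(t)$ for every policy. Thus $J_T'^{\,*}\le(\varepsilon/\nu)J_T^*+O^*(1)$.

For the reverse comparison, put

$$\mu=\sum_{i\ge2}\frac{u_i}\nu y_i,\qquad g=|\mu-y_1|+\sum_{i\ge2}\frac{u_i}\nu|y_i-y_1|.$$

Then $\tau=y_1+\nu(\mu-y_1)$ and $|\mu-y_1|\le g/2$. The cost of state $y$ therefore lies between $\nu(1-\nu)g$ and $\nu(1+\nu)g$. The same holds in the second instance, with $\varepsilon$ in place of $\nu$ and the same $g$. Along any path, $d\tau\le d\tau'/(1-\varepsilon)$. Under a nested policy, $|\tau-\tau'|=O^*(1)$. Hence

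$$J_T\le\frac\nu\varepsilon\,\frac{1+\varepsilon}{(1-\varepsilon)^2}\,J_T'+O^*(1)\le(1+O(\varepsilon))J_T^*+O^*(1).$$

Rescaling $\varepsilon$ completes the proof. □

Dividing by $T$ shows that the long-run average cost is within a factor $1+\varepsilon$ of optimal. The bound also carries over to discounting in real time at any rate $\rho>0$, since that cost equals $\int_0^\infty\rho e^{-\rho T}J_T\,dT$.

### 3.3 Online Learning

A nested policy runs the same jobs in each top-level block, whichever model it believes. A wrong model therefore cannot deprive the learner of data.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a learner that knows only the shares and $W$, selects each job in time $N^{c(\varepsilon)}$, and satisfies $J_T\le(1+\varepsilon)J_T^*$ for all $T\ge c(\varepsilon)N^{c_0}$. It always follows the scheduler of Theorem 1 for its current model, and its lags are $O^*(1)$ at all times.*

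*Proof.* Let $T_0=O^*(1)$ be a power of two that exceeds $\theta_K$ for every model with the given shares and $W$. Episode $\ell$ runs the jobs with tags in $[\ell T_0,(\ell+1)T_0)$. It uses the scheduler for the empirical distributions $\hat P_i$ at the start of the episode. Episode 0 uses any model.

After shifting by $\ell T_0$, the episode starts from positions $y^\ell\in[0,N^2]^n$ that do not depend on the models used. Write $J^*_{T_0}(y^\ell)$ for the true optimal cost from these positions.

Take $T_0\ge N^2$, so that each task has completed at least $\ell$ jobs before episode $\ell$. Empirical frequencies form a backward martingale in the sample size. Doob's inequality therefore gives $\mathbf E\|\hat P_i-P_i\|_1\le2\sqrt{W/\ell}$, where $P_i$ is the true distribution.

Over horizon $T_0$, any policy uses at most $T_0+1$ jobs per task and incurs cost $O^*(1)$. Coupling these jobs shows that its expected costs under the two models differ by at most $O^*(1)\sum_i\|\hat P_i-P_i\|_1$. By Theorem 1, episode $\ell\ge1$ thus has expected cost at most

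$$(1+\varepsilon)\mathbf EJ^*_{T_0}(y^\ell)+\kappa+O^*(1)/\sqrt\ell.$$

Here $\kappa=O^*(1)$ does not depend on $T_0$. It covers the additive term of Theorem 1 and the at most $N^2$ time units by which an episode overruns.

The scheduler for the true model passes through the same states $y^\ell$. For $T$ a multiple of $T_0$, it follows that

$$\sum_{\ell<T/T_0}\mathbf EJ^*_{T_0}(y^\ell)\le(1+\varepsilon)J_T^*+\kappa.$$

Choose $T_0\ge\kappa/\varepsilon$. For every $T\ge1$ the learner's cost is then at most $(1+\varepsilon)^2J_T^*+\varepsilon T+O^*(1)\sqrt T$. Since $r_i\ge1$, (6) gives $J_T^*\ge T/4-O^*(1)$. Rescaling $\varepsilon$ proves the claim. □

### 3.4 Hardness

**Theorem 3.** *Computing the optimal long-run average cost is strongly NP-hard, even with deterministic durations. Unless P = NP, it cannot be approximated within $1+\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*

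*Proof.* We reduce from 3-Partition, which is strongly NP-complete (Garey and Johnson, 1979). An instance consists of $3(q-1)$ integers $c_j\in(b/4,b/2)$ with sum $(q-1)b$, where $q\ge2$. It asks whether they can be split into groups of sum $b$.

Create small tasks with durations $2(q+1)c_j$, and two more with duration $b$. Their durations total $\Lambda=2q^2b$. Add a large task with duration $D=16\Lambda^3$, and put $\Pi=qD+\Lambda$. A small task of duration $a$ has share $a/\Pi$. The large task has share $qD/\Pi$.

Every multiple of $\Pi$ is a tag of every task. Clipping all positions to one period and applying Lemma 1 shows that it is optimal to repeat the best ordering of a single period. A period contains $q$ large jobs and one job of each small task.

Let $a_\ell$ be the small work done before large job $\ell$. While that job runs, the cost at time $t=\phi\Pi$ is $h(a_\ell,\phi)$, where

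$$h(a,\phi)=a(1-2\phi)+\Lambda\phi+|a-\Lambda\phi|.$$

The job's endpoints are within $\Lambda$ of $(\ell-1)\Pi/q$ and $\ell\Pi/q$. Both $C$ and $h$ lie in $[0,2\Lambda]$. The average cost is therefore within $4\Lambda^2/D=1/(4\Lambda)$ of

$$\sum_\ell g_\ell(a_\ell),\qquad g_\ell(a)=\int_{(\ell-1)/q}^{\ell/q}h(a,\phi)\,d\phi.$$

Each $g_\ell$ is convex. For $a/\Lambda\in[(\ell-1)/q,\ell/q]$,

$$g_\ell'(a)=\frac{2a}\Lambda-\frac{2(\ell-1)}q-\frac{2\ell-1}{q^2}.$$

The minimizer is $a_\ell^*=b+2(q+1)b(\ell-1)$, which lies at least $b$ inside this range. Any other integer increases $g_\ell$ by at least $1/\Lambda$.

Since $2(q+1)c_j>b$, achieving $a_\ell=a_\ell^*$ for all $\ell$ requires the two extra tasks to run first and last. This is possible exactly when the partition exists. The two cases differ by at least $1/(2\Lambda)$, and the optimum is at most $2\Lambda$. Both $\Lambda$ and $N$ are polynomial in $q$ and $b$. □

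## 4 Conclusions

For utilization-target scheduling with random non-preemptive jobs, any fixed relative accuracy can be achieved in polynomial time, whether or not the distributions are known. Exact optimization is strongly NP-hard. Our learner needs no exploration, in line with the experiments of Glaubius et al. (2010a).

It remains open whether the exponent can be made independent of $\varepsilon$, and whether exponentially small shares can be handled in polynomial time. Lemma 1 relies on charging cost in real time, so the criterion that charges once per decision epoch would need a different argument.

## Appendix: Proofs of Lemmas 3–5

Let $Z_i=\mathbf E\int_0^T|z_i|\,dt$ under $\pi$, so that $\sum_iZ_i=J_T^*$. In Lemmas 3 and 4 we ignore times $t\le N^2$, which contribute $O^*(1)$.

### A nested policy that imitates $\pi$

A nested policy cannot follow $\pi$ directly, because $\pi$ may react to durations that the nested policy has not yet seen. It will instead follow simulations of $\pi$. This construction need not be efficient.

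A *history* is an initial part of a run of $\pi$. To *extend it to time $\sigma$*, let $\pi$ start jobs as long as their start times are below $\sigma$, supplying a duration for each.

Each block $[s,e)$ of level $\kappa\ge1$ receives a history from its parent. Top-level blocks receive the empty history. In round $h$, put $\beta=s+h\theta_{\kappa-1}$. The block extends its history to time $\beta-Q\theta_{\kappa-1}$ if $\kappa\ge2$, and to time $\beta$ if $\kappa=1$. It hands a copy to the next sub-block. Nothing is handed back.

Each task has a *source* sequence of durations. For a heavy task this is its real sequence. For a light task of level $k$, it is the real sequence in blocks of level at least $k+2$. Within a level-$(k+1)$ block starting at $s'$, it is a *shadow* sequence: the real durations of jobs with tags below $s'$, followed by independent private draws.

Suppose that the simulation in a level-$\kappa$ block $[s,e)$ starts a job with tag $a$, belonging to a task $i$ of level $k$. The job is *copied*, meaning that it receives its source duration, if all earlier jobs of $i$ in the history were copied and one of the following holds:

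- **(i)** $\kappa\ge k+2$ and $a<\beta$;
- **(ii)** $\kappa\in\{k,k+1\}$, $a<e$, and fewer than $Ln_i$ earlier jobs of $i$ have tags in the current level-$(k+1)$ block.

Otherwise it receives a fresh private draw. We call the last condition in (ii) the *budget*.

Under (i), the real job has already been run. Under (ii), a light task's source is known to the scheduler. If a heavy task's job has not yet been run, the scheduler spends a slot on a chunk, which begins with that job. The budget limits this to $L$ chunks per task, and hence to $2L/\delta$ slots per block.

Fix a level-1 block and the chain of blocks containing it. A single history is built along this chain. Jobs copied under (i) agree with the shadow, so each task has a single source along the chain. The sources are independent i.i.d. sequences, they are read in order, and the copying rule depends only on the history. Consequently:

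**(F)** The history is distributed as a run of $\pi$. At any stopping point, the source durations not yet copied are i.i.d. and independent of it.

For a level-$k$ task in its level-$k$ block $[s,e)$, let $w_i$ be the position reached by its copied jobs. With $\lceil\cdot\rceil_i$ referring to the source, its *target* is

$$\tilde y_i=\begin{cases}\max\{w_i,\lceil s\rceil_i\}&\text{if heavy},\\ \min\{\max\{w_i,\lceil s\rceil_i\},\lceil e\rceil_i\}&\text{if light}.\end{cases} \tag{10}$$

Let $Y$ denote the real positions. After a round of this block, define

$$\Delta=\sum_{\text{heavy}}u_i|Y_i-\tilde y_i|+\sup_{t\in[s,e]}\sum_\pm\Big|\sum_{\text{light}}u_i\big[(Y_i-t)^\pm-(\tilde y_i-t)^\pm\big]\Big|,$$

where the sums are over level-$k$ tasks.

**Lemma 6.** *Using at most $L/\delta$ bundles per block, the scheduler can ensure that $\mathbf E\Delta=O(\zeta U_k\theta_k)$ after every round.*

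*Proof.* Write $U=U_k$. A heavy task has $Y_i\ge\tilde y_i$. Every job with tag at least $s$ that it has run belongs to a chunk requested by this block or its parent. Each such chunk begins with a job copied in the current history. Thus $Y_i-\tilde y_i$ is at most the length of the first $n_i-1$ uncopied source jobs. By (F), this has mean at most $\zeta\theta_k$.

For a light task, cut its shadow into chunks starting at $\lceil s\rceil_i$. Say that the shadow *takes* a chunk when the chunk's first job is copied, in this block or in the inherited history. By the budget, it takes at most $L$ chunks. Let $\bar y_i$ be its position after these chunks. As before, $\mathbf E|\bar y_i-\tilde y_i|\le\zeta\theta_k$. It remains to compare $Y$ with $\bar y$.

For a type $\nu$, let $\alpha(\nu)$ be the share of real light tasks that have had type $\nu$ in this block. Let $\lambda(\nu)$ be the share that have left it by taking a chunk. Define $\bar\alpha$ and $\bar\lambda$ likewise for the shadows.

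After extending the history, the scheduler considers the types of depth below $L$ in order of depth. It runs bundles of type $\nu$ as long as $\lambda(\nu)+2\delta U\le\bar\lambda(\nu)$ and $\alpha(\nu)-\lambda(\nu)\ge\delta U$. Each bundle has share between $\delta U$ and $2\delta U$, so at most $L/\delta$ are used. After the round,

$$0\le\bar\lambda(\nu)-\lambda(\nu)\le|\bar\alpha(\nu)-\alpha(\nu)|+2\delta U. \tag{11}$$

Let $a_d$ be the sum of $\mathbf E|\bar\alpha(\nu)-\alpha(\nu)|$ over types of depth $d$. A task's real and shadow initial types have the same distribution, and these pairs are independent across tasks. Since $\sum_{\text{light}}u_i^2\le\delta U^2$, we have $a_0\le S\sqrt\delta\,U=\xi U$.

Let $q_\nu$ be the rounded distribution recorded in type $\nu$. For $\nu'$ of depth $d+1$,

$$\alpha(\nu')=\sum_{\nu\text{ of depth }d}\lambda(\nu)q_\nu(\nu')+\text{rounding error}+\text{martingale error}.$$

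The rounding errors total at most $\xi U$ over all $\nu'$. Each task contributes at most one increment to each martingale, so each martingale error has variance at most $\delta U^2$.

The same decomposition holds for the shadows if we reveal a whole chunk when it is taken. This is legitimate because the simulation reads no job of a chunk before taking it. By (11), $a_{d+1}\le a_d+6\xi U$. The current shares of the types, $\alpha-\lambda$ and $\bar\alpha-\bar\lambda$, therefore have expected $L_1$ distance $O(L^2\xi U)=O(\zeta U/L)$.

A label determines $\min\{y,s+2L\theta_k\}$ to within $\zeta\theta_k$. The positions truncated in this way thus contribute $O(\zeta U\theta_k)$ to $\mathbf E\Delta$.

Finally, consider the excess beyond $s+2L\theta_k$. Let $s'$ be the start of the parent block. If $\lceil s'\rceil_i\ge e$, then $Y_i=\bar y_i$ and the excesses cancel. Otherwise, an excess comes from a job with tag in $[s',e)$ and length $V>L\theta_k$. It is then at most $V^2/(L\theta_k)$. By (3), its mean is at most $2R\theta_k/L\le2\zeta\theta_k$. □

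The construction uses at most $H$ slots in any round, so it defines a nested policy.

### Proof of Lemma 3

Fix $t$ and the level-1 block $b$ containing it. Let $y(\cdot)$ be the simulated trajectory along the chain of $b$. The *current job* is the simulated job in progress at time $t$. Let $j$ be its task, $\sigma$ its start time and $D$ its duration.

Call this job *regular* if $u_j\ge1/Q$, $D\le MB$, and $t$ is more than $QMB$ past the start of $b$. In that case $j$ is a heavy task of level 1. Put $I(t)=0$ if the job is regular, and $I(t)=D$ otherwise.

For a task of level $k\ge2$, let $w_i$ and $\tilde y_i(t)$ be the values after the round of its level-$k$ block that precedes the sub-block containing $t$. For a level-1 task and any time $t'$, define $\tilde y_i(t')$ by (10), replacing $w_i$ with the smaller of $y_i(t')$ and the final value of $w_i$ in $b$.

Let $\Delta(t)$ be the sum of $\Delta$ over the rounds just named and over all rounds of $b$. By Lemma 6 and (8), $\mathbf E\Delta(t)=O(R^2\zeta B)=O(B/Q)$.

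**Step 1: the real path passes near the target.** We claim that

$$\min_{Y\in\Gamma_b}\Phi_t(Y)\le\Phi_t(\tilde y(t))+O(\theta_0+\Delta(t)+I(t)). \tag{12}$$

Tasks above level 1 do not move during $b$, so $\Delta(t)$ covers their contribution.

Let $\beta_h$ be the value of $\beta$ in round $h$ of $b$, and let $Y^h$ be the real state after that round. The level-1 targets after the round are $\tilde y(\sigma_h)$, where $\sigma_h$ is the first simulated decision time at or after $\beta_h$. These targets move at speed at most one in $\|\cdot\|$.

Choose $h$ with $\beta_h\le t<\beta_{h+1}$. If $\sigma\ge\beta_h$, then $|t-\sigma_h|\le\theta_0$, and $Y^h$ proves (12). Otherwise $\sigma_h$ is the end of the current job. If that job is irregular, $Y^h$ again proves (12).

In the remaining case, choose $g<h$ with $\beta_g\le\sigma<\beta_{g+1}$. On the real path from $Y^g$ to $Y^h$, take a point $Y$ whose $j$th coordinate is closest to $\tilde y_j(t)$. Since $\tilde y_j(\sigma_g)\le\tilde y_j(t)\le\tilde y_j(\sigma_h)$, we have $u_j|Y_j-\tilde y_j(t)|\le\Delta(t)$.

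The other level-1 targets move by at most $\theta_0$ in total between $\sigma_g$ and $\sigma_h$. For these tasks, bound the first sum in (4) using $Y\le Y^h$, and the second using $Y\ge Y^g$. This proves (12).

**Step 2: the target costs little more than the simulation.** Let task $i$ have level $k$, and let its level-$k$ block containing $t$ start at $s$.

For $k\ge2$, let $v_i$ be its simulated position after the round defining $\tilde y_i(t)$, and put $t_k=t-2Q\theta_{k-1}$. For $k=1$, put $v_i=y_i(t)$ and $t_1=t$, and use the truncated value of $w_i$ at time $t$. In both cases $w_i\le v_i$ and $y_i(t_k)\le v_i$. Moreover, $v_i\le y_i(t)$ unless $k\ge2$ and $i=j$, in which case $u_i(v_i-y_i(t))\le I(t)$.

Call task $i$ *lost* if its first uncopied job along the chain either occurs in a block of level at least $k+2$ or is refused by the budget. If $i$ is not lost, then either $w_i=v_i$, or copying stopped beyond the end of a block containing $t$, so that $w_i>t$. It follows that

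$$\mathrm{dist}(\tilde y_i(t),[t,v_i])\le\theta_k\mathbf I\{i\text{ lost}\}+\big(\lceil s\rceil_i-\max\{t,w_i\}\big)^+.$$

To check this, note that truncation at $\lceil e\rceil_i$ only helps. If $\max\{w_i,\lceil s\rceil_i\}\ge t$, the second term bounds the distance. Otherwise the target lies in $[s,t)$, and it belongs to $[t,v_i]$ unless $i$ is lost.

Let $\bar w_i=w_i$, except that when $k=1$ and the current job is a copied job of $i$, we include all of that job in $\bar w_i$. Suppose $\bar w_i\ge s$. The second term then vanishes unless this current job runs from below $s$ to beyond $t$. Such a job is irregular, because regular jobs have length at most $QMB$. In that case $u_i$ times the term is at most $I(t)$. Altogether,

$$\begin{aligned}u_i\,\mathrm{dist}(\tilde y_i(t),[t,y_i(t)])\le{}&u_i\theta_k\mathbf I\{i\text{ lost}\}+u_i(\lceil s\rceil_i-s)\mathbf I\{\bar w_i<s\}\\&+u_i(y_i(t)-y_i(t_k))+I(t)\mathbf I\{i=j\}.\end{aligned} \tag{13}$$

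By (F) and (2), the second term has mean at most $r_i\mathbf P\{\bar w_i<s\}$. The event $\bar w_i<s$ implies that $i$ is lost or $y_i(t_k)<s$. Also $r_i\le u_i\theta_k$.

Combining (12), (13) and Lemma 1, the expected integrand of $c_b$ exceeds $\mathbf E\min\{A,C^\pi(t)\}$ by at most a constant times

$$\frac BQ+\mathbf E\min\{A,I(t)\}+\sum_i\Big(u_i\mathbf E[y_i(t)-y_i(t_k)]+r_i\mathbf P\{y_i(t_k)<s\}+u_i\theta_k\mathbf P\{i\text{ lost}\}\Big).$$

**Step 3: integration over $t$.** By (F), we may evaluate these terms under $\pi$.

*Irregular jobs.* Use the job counts of Lemma 2. Each of the following contributes at most $BT/Q+O^*(1)$:

- tasks with $u_j<1/Q$, since task $j$ contributes at most $u_jr_jT+O^*(1)$;
- jobs with $MB<D\le M'B$, by (7);
- jobs with $D>M'B$, since then $AD\le D^2/Q$;
- jobs with $D\le MB$ during the first $QMB$ time units of each level-1 block, by (8).

*Delay.* For $k\ge2$, we have $\int_0^T(y_i(t)-y_i(t_k))\,dt\le2Q\theta_{k-1}y_i(T)$. By (8), the total is at most $4BT/Q+O^*(1)$.

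*Tasks behind their block.* Borderline tasks contribute at most $BT/Q^2$. Every other task has $p_i\le\theta_k/Q^2$. If $t-s\ge2\theta_k/Q$, then $t_k-s\ge\theta_k/Q$, and so

$$\mathbf P\{y_i(t_k)<s\}\le(Q/\theta_k)\,\mathbf E|y_i(t_k)-t_k|.$$

Such a task therefore contributes at most $(2r_iT+Z_i)/Q+O^*(1)$.

*Lost tasks.* By (3) and Markov's inequality, the budget is exhausted with probability at most $2\theta_{k+1}/(Ln_i\mathbf EV_i)\le2\zeta$. This contributes $O(BT/Q)$.

Now suppose that copying fails in a block of level $\kappa\ge k+2$, in the round with value $\beta$. Then $y_i(\beta-Q\theta_{\kappa-1})\ge\beta$. In a run of $\pi$, this forces $y_i(t')-t'\ge Q\theta_{\kappa-1}/2$ throughout the next $\theta_{\kappa-1}$ time units. These intervals are disjoint for distinct $\beta$, and each $\beta$ affects times $t$ in only one level-$\kappa$ block. Markov's inequality bounds the contribution by

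$$u_i\theta_k\cdot\theta_\kappa\cdot\frac{2Z_i}{u_iQ\theta_{\kappa-1}^2}=\frac{2Z_i}Q\cdot\frac{\theta_k}{\theta_{\kappa-2}}.$$

The sum over $\kappa\ge k+2$ is at most $4Z_i/Q$. All contributions together are $\mathcal E$. □

### Proof of Lemma 4

Put $\Psi(M)=\sum_i(1-u_i)\mathbf E[D_i^2;D_i>MB]/\mathbf ED_i$. By (7), $\Psi(M)-\Psi(M')\le B/Q$. We show that a nested policy pays at most $\Psi(M)T+\mathcal E$ above the cap, and that $\pi$ pays at least $\Psi(M')T-\mathcal E$.

A nested policy starts a job of a level-$k$ task $i$ in a slot or flush of a block $[s,e)$ of level $k$ or $k+1$. The job's tag is some $a<e$. Every task is then at or beyond the start of its current block, so the time is at least $s-2RB$ by (8). The job therefore starts no earlier than $a-\ell_i$, where $\ell_i=\theta_{k+1}+2RB$. Note that $\sum_iu_i\ell_i\le4R^2B=A/4$.

Let $\rho_i$ be the lag that task $i$ would have if each job started at the time equal to its tag. Its graph has one triangle per job, with base $D/u_i$ and height $(1-u_i)D$. We have $z_i(t)^+\le\rho_i(t+\ell_i)+u_i\ell_i$, and hence

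$$C(t)=2\sum_iz_i(t)^+\le2\sum_i\rho_i(t+\ell_i)+A/2.$$

By Wald's identity, the triangles with $D>MB$ contribute at most $\Psi(M)T+O^*(1)$ to the integral.

Let $X(t)$ be the sum of the remaining triangles. Its terms are independent and at most $MB$, and by (2) they have means at most $r_i$. Thus $\mathbf EX^2\le2MB^2$, and

$$\mathbf E(2X-A/2)^+\le2\mathbf EX^2/A\le B/Q.$$

This proves the upper bound.

For $\pi$, take $f(z)=(2z-A)^+$, so that $(C^\pi-A)^+\ge\sum_if(z_i)$. In (5), keep only the jobs with $D>M'B$. Each contributes at least $(1-u_i)D^2-(A+2|z|)D$. A job's duration is independent of its starting lag, and $\mathbf E[D_i;D_i>M'B]\le r_i\mathbf ED_i/(M'B)$. The total is therefore at least

$$\Psi(M')T-\sum_i\frac{r_i}{M'Bu_i}\,\mathbf E\sum(A+2|z|)D-O^*(1),$$

where the inner sum is over all jobs of task $i$ started before $T$.

Applying (5) with $f=|\cdot|$ gives $\mathbf E\sum|z|D\le u_i(Z_i+r_iT/2)+O^*(1)$. The subtracted sum is thus at most $(AT+2J_T^*+BT)/M'+O^*(1)=\mathcal E$. □

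### Proof of Lemma 5

A level-$k$ block is a decision problem with $G=(R+1)H+R+1$ steps, namely its slots, its sub-blocks and its flush. The state consists of the positions, the depths and, for $k=1$, the path so far.

The state after a sub-block does not depend on how that sub-block is scheduled. The least expected surrogate cost $F_k^*(y)$ of a block from positions $y$ is therefore given by backward induction. Each sub-block is charged $F_{k-1}^*$ when $k\ge2$, and $c_b$ is charged at the end when $k=1$. We suppress the block from the notation. Top-level blocks start from policy-independent states, so it suffices to achieve $F_K^*+B\theta_K/Q$ from every start.

**The planner.** A *level-$k$ sample tree* is a complete $m$-ary tree of depth $G$. Each edge independently carries a list of durations for every task of level at most $k$, cut off once its total length reaches $\theta_k$. For $k\ge2$, an edge at a sub-block step also carries an independent level-$(k-1)$ sample tree. Any step can be simulated along an edge by reading its lists.

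Perform backward induction on this tree, averaging over the $m$ edges at each node. Charge each sub-block the value computed from its own tree. Call the result $\hat F_k(y)$, and put $\bar F_k=\mathbf E\hat F_k$. At each real slot, the policy draws a fresh tree for the rest of the current block and takes the action that is best on that tree.

One evaluation at level $k$ makes at most $G(m|\mathcal A|)^G$ evaluations at level $k-1$. Types are computed by convolution in time $O^*(1)$. The cost $c_b$ also takes time $O^*(1)$: its inner minimum is attained where $\tau(y)$ is closest to $t$, so the integrand is piecewise linear with $O^*(1)$ pieces. At most $O^*(1)$ slots separate consecutive jobs.

Since $K\le3+\log_RN$, the running time is $N^{c(Q)}$, provided that $m$ depends only on $Q$. We now show that such an $m$ suffices.

**Stability.** For an edge, consider the sum of $u_i$ times the total length of the list of task $i$, over tasks of levels $k$ and $k-1$. By (3), its $L_2$ norm is at most $3(U_k+U_{k-1})\theta_k$. Add these sums along a root-to-leaf path, and let $X_k$ be the average over all paths. Then $X_k$ has $L_2$ norm at most $3G(U_k+U_{k-1})\theta_k$, whatever the value of $m$. We claim that

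$$|\hat F_k(y)-\hat F_k(y')|\le\begin{cases}2\theta_k\|y-y'\|&\text{if }y,y'\text{ agree on levels}\le k,\\2\theta_k(\|y-y'\|+X_k)&\text{if }y,y'\text{ agree on levels}<k.\end{cases} \tag{14}$$

The value $\hat F_k$ is a minimum over assignments of actions to tree nodes. Apply one assignment from both starting points. In the first case, the difference between the two evolutions stays constant. In the second, they continue to agree below level $k$, and their distance grows by at most the sum along the path. For $k=1$, both bounds follow because $\Phi_t$ is 2-Lipschitz. For $k\ge2$, both follow by applying the first bound at level $k-1$ to the $R$ sub-blocks.

Now compare two actions in the same state and along the same edge, using a common assignment below that edge. The evolutions agree outside levels $k$ and $k-1$. Apply the second bound of (14) to each sub-block, or the Lipschitz property if $k=1$. The two sampled values differ by a variable of $L_2$ norm at most

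$$\omega_k=12G(U_k+U_{k-1}+U_{k-2})\theta_k^2.$$

**Accuracy.** Let $\hat F(x,a)$ be the sampled value of action $a$ at a slot with state $x$, and let $\bar F(x,a)$ be its mean. Let $\hat a$ be the chosen action, and put $\bar F(x)=\mathbf E\min_a\hat F(x,a)$. Then

$$\bar F(x)\le\min_a\bar F(x,a),\qquad\mathbf E\bar F(x,\hat a)\le\bar F(x)+|\mathcal A|\,\omega_k/\sqrt m. \tag{15}$$

The first inequality is Jensen's. For the second, subtract the sampling error of the pass action, which has mean zero, from the sampling error of each action. Each difference is an average of $m$ independent centered variables of variance at most $\omega_k^2$. Summing their expected absolute values gives the bound.

Subtrees are independent of the edges above them. The mean value of a step therefore equals its mean charge plus the expectation of $\bar F$ at the next state. By induction, the first inequality in (15) gives $\bar F_k\le F_k^*$.

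The second inequality shows that the policy's expected surrogate cost in a level-$k$ block is at most $\bar F_k+\eta_k$, where $\eta_0=0$ and $\eta_k=R\eta_{k-1}+G|\mathcal A|\omega_k/\sqrt m$. By (8),

$$\frac{\eta_K}{\theta_K}=\frac{G|\mathcal A|}{\sqrt m}\sum_k\frac{\omega_k}{\theta_k}\le\frac{72G^2|\mathcal A|R^3B}{\sqrt m}.$$

This is at most $B/Q$ for some $m$ depending only on $Q$. □

## References

S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45.

A. Bhalgat, A. Goel and S. Khanna (2011). Improved approximation results for stochastic knapsack problems. *SODA*.

H. Fu, J. Li and P. Xu (2018). A PTAS for a class of stochastic dynamic programs. *ICALP*.

M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.

R. Givan, T. Dean and M. Greig (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147.

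R. Glaubius, T. Tidwell, W. D. Smart and C. Gill (2008). Scheduling design and verification for open soft real-time systems. *RTSS*.

R. Glaubius, T. Tidwell, C. Gill and W. D. Smart (2009). Scheduling policy design for autonomic systems. *International Journal of Autonomous and Adaptive Communications Systems* 2.

R. Glaubius, T. Tidwell, C. Gill and W. D. Smart (2010a). Real-time scheduling via reinforcement learning. *UAI*; posted to arXiv in 2012.

R. Glaubius et al. (2010b). Scalable scheduling policy design for open soft real-time systems. *RTAS*.

D. S. Hochbaum and W. Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32.

M. Kearns, Y. Mansour and A. Y. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

W. Kubiak and S. Sethi (1991). A note on "Level schedules for mixed-model assembly lines in just-in-time production systems". *Management Science* 37.

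S. Liu and V. Reis (2025). Weighted chairman assignment and flow-time scheduling. arXiv:2511.18546.

G. Lorden (1970). On excess over the boundary. *Annals of Mathematical Statistics* 41.

D. Narasimha and N. Gast (2025). Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

I. Stoica et al. (1996). A proportional share resource allocation algorithm for real-time, time-shared systems. *RTSS*.

R. Tijdeman (1980). The chairman assignment problem. *Discrete Mathematics* 32.

R. R. Weber and G. Weiss (1990). On an index policy for restless bandits. *Journal of Applied Probability* 27.
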